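# Adaptivity Is Worth a Factor of $d+1$ in Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Bayesian quadrature (ABQ) models an integrand as a transformed Gaussian process and lets the observed values decide where to evaluate next. Such methods are known to converge, but the known rates are also attainable without adaptivity. We determine what adaptivity is worth in a standard model: a latent function in a ball of the Gaussian-kernel Hilbert space on a $d$-dimensional cube.

For the exponential, softplus, logistic and probit transformations, non-adaptive methods need asymptotically at least $d+1$ times as many evaluations as adaptive ones to reach the same worst-case error, even if they are randomized. This holds for every positive continuous density, and for almost every density the factor is exactly $d+1$. In one dimension, adaptivity squares the error. For polynomial transformations, including the square, the factor is $1$ for almost every density. The gain comes from *progressive freezing*: the unevaluated nodes of a cubature rule are moved while the integrand is learned from the evaluated ones.

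## 1 Introduction

Marginal likelihoods and posterior predictions are integrals of functions that can be very expensive to evaluate. The natural cost of a quadrature method is then its number of function evaluations.

To fix the problem, let $\Omega=[-1,1]^d$, let $\rho$ be a known density, and let $f$ be an integrand that can be evaluated at any point. We want to compute
$$
\int_\Omega f(x)\rho(x)\,dx .
$$
Adaptive Bayesian quadrature (ABQ) writes $f=T(g)$ for a fixed transformation $T$ and places a Gaussian process prior on the latent function $g$. The usual choices are the exponential [20], as in MMLT [8], and the square, as in WSABI [12]. Design points are then selected using the values seen so far.

Kanagawa and Hennig [14] proved the first convergence guarantees for these methods. For the Gaussian kernel, their error bound after $n$ evaluations is $O(\exp(-cn^{1/d}))$. They closed by asking why, how and when ABQ can be fundamentally better than non-adaptive quadrature.

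We answer this question in the setting of their main theorem. Put
$$
N_*(\varepsilon)=\frac1{d!}\left(\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^d .
$$
As $\varepsilon\to0$, the least number of evaluations that guarantees error $\varepsilon$ is asymptotically equal to the following.

| Transformation | Non-adaptive | Adaptive |
|---|---|---|
| exponential, softplus, logistic, probit | $N_*$ | $N_*/(d+1)$ |
| non-constant polynomial | $N_*/(d+1)$ | $N_*/(d+1)$ |

All upper bounds, and the lower bound $N_*$, hold for every positive continuous $\rho$. The other lower bounds hold for almost every $\rho$, and for every $\rho$ if $d=1$.

The factor has a simple origin. Once $g$ is known to accuracy $\sqrt\varepsilon$, the problem is linear: it remains to integrate $g$ against an estimate of the weight $T'(g)\rho$. Each node of a cubature rule has one coefficient and $d$ coordinates. A non-adaptive method can fit only the coefficient to this unknown weight, while an adaptive method might fit all $d+1$ parameters.

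The difficulty is that the weight must be learned from evaluations, and a node cannot move after it has been evaluated. Learning it from a separate design would lose a constant factor, and in one dimension it would lose the entire gain. We show that the same nodes can do both jobs. As more nodes are frozen, the others can correct fewer moments. But the required corrections shrink at exactly the rate needed to make the uncorrected moments harmless.

Sec. 2 sets up the problem and relates it to polynomials. Sec. 3 connects ABQ to cubature rules with movable nodes and gives the adaptive method (Thm. 3.5). Sec. 4 gives the lower bounds and the main results (Thms. 4.3 and 4.5). Proofs are in the appendices.

**Related Work.** For linear problems on convex symmetric classes, deterministic adaptive methods gain at most a constant in the error [3, 19]. Recent work bounds the gain for linear problems on general convex classes [16], but the class of transformed integrands need not be convex.

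For $\log\int e^g$ with $g$ in a ball of $C^s$, Holzmüller and Bach [13] show that deterministic adaptive and non-adaptive methods have the same rate. Cai and Scarlett [7] study randomized methods for this functional with Matérn kernels. Other adaptive Bayesian rules use non-stationary priors [10, 25]; see [17] for a survey. We know of no earlier result that determines the gain from adaptivity for the model of [14].

Several of our tools have precedents.

- Weighted polynomials are used for bounds in the Gaussian-kernel space in [15].
- Optimizing some nodes while others stay fixed goes back to Kronrod and Patterson [21], for a known weight.
- The count of $d+1$ parameters per node is a standard guide in cubature [26]. Its algebraic counterpart is the generic Waring rank [1], which is compared with the maximal rank in [4, 9].
- Our method starts from a stable rule that meets this count (Prop. 3.4), an auxiliary result that we prove in full. For $d\ge3$ the proof uses regular decompositions of zero, a device that Buczyński and Michałek [6] use for three-way tensors, and a hyperplane induction in the spirit of [1]. For $d\le2$ it uses lattice sampling of values and gradients [22].
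- Counting sign patterns to obtain lower bounds in nonlinear approximation follows [24, 18].

**Notation.** $\|\cdot\|$ is the supremum norm on $\Omega$, or the corresponding norm of a functional, and $|\cdot|$ is the Euclidean norm. $\mathcal P_m$ is the space of real polynomials of total degree at most $m$. We write
$$
D_m=\dim\mathcal P_m\sim m^d/d!,\qquad \tau=\tau_m=m^{-m/2}.
$$
**The relation $a\lesssim b$ means $a\le C^m b$ for all large $m$.** Constants may depend on the problem and on auxiliary parameters such as $\delta$, but not on $m$, $g$ or the design. Every positive power of $\tau$ eventually beats every factor $C^m$.

## 2 Adaptive Bayesian Quadrature in the Worst Case

This section specifies the integrands and the methods, and relates the quadrature error to polynomials of high degree.

### 2.1 Transformed Integrands

Let $k(x,x')=\exp(-|x-x'|^2/\gamma^2)$ with $\gamma>0$, and let $\mathcal H_k$ be its reproducing kernel Hilbert space on $\Omega$. Fix $B>0$ and a continuous $\rho:\Omega\to(0,\infty)$, which need not be normalized. Define
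$$
\mathcal B=\{g:\|g\|_{\mathcal H_k}\le B\},\qquad I(g)=\int_\Omega T(g(x))\rho(x)\,dx .
$$
The prior mean is zero. For $T=\exp$, any continuous prior mean can be absorbed into $\rho$.

**Assumption 1.** $T\in C^2(\mathbb R)$ and $T'>0$.

**Assumption 2.** Near zero, $T'(y)=\sum_j a_jy^j$. There is $K\ge1$ such that, for all large $j$ of one fixed parity, $a_j\ne0$ and $j^{-K}\le|a_{j+2}/a_j|\le K$.

Assumption 2 keeps $T$ away from polynomials and is used only for the non-adaptive lower bound. Both assumptions hold for $e^y$, $\log(1+e^y)$, $1/(1+e^{-y})$ and the normal distribution function.

### 2.2 Methods and Their Complexity

A *method* with budget $n$ evaluates $f=T(g)$ at $n$ points of $\Omega$ and returns an arbitrary function of the data. Each point may depend on earlier values. The method is *non-adaptive* if no point does. It may use $\rho$, $T$, $k$ and $B$ freely. Its *error* is the supremum over $g\in\mathcal B$ of the absolute error in $I(g)$.

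Let $N^{\rm ad}(\varepsilon)$ be the least budget with which a deterministic method has error at most $\varepsilon$. Define $N^{\rm non}(\varepsilon)$ in the same way for non-adaptive methods.

Our lower bounds also cover randomized methods. These have a fixed budget, are jointly measurable in the data and a random seed, and are judged by the worst-case expected absolute error.

### 2.3 Bounding the Quadrature Error with Polynomials

Let $u(x)=\exp(-|x|^2/\gamma^2)$.

**Lemma 2.1 (proof in Appendix A.1).**

1. For $g\in\mathcal B$ and $t\ge4$ there is $p\in\mathcal P_t$ with $\|g-p\|_{C^1(\Omega)}\le C^tt^{-t/2}$. If $T$ is a polynomial, the same holds for $T(g)$.
2. For $p\in\mathcal P_m$, $\|up\|_{\mathcal H_k}\lesssim\tau^{-1}\|p\|$.
3. For $a\in\mathbb R^d$ and $\varphi\in\mathbb R$, $\|u\cos(a\cdot x+\varphi)\|_{\mathcal H_k}\le e^{\gamma^2|a|^2/4}$.

In particular, for fixed $\beta>0$, degree $\beta m+O(1)$ gives approximation error $\lesssim\tau^\beta$.

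If $m\sim 2c\log(1/\varepsilon)/\log\log(1/\varepsilon)$, then $C^{\pm m}\tau^\beta=\varepsilon^{c\beta+o(1)}$ and $D_m\sim c^dN_*(\varepsilon)$. So for budgets $(a+o(1))D_m$, with $m$ running through an arithmetic progression, either complexity $N$ satisfies
$$
\begin{aligned}
\text{some method has error}\lesssim\tau^\beta&\ \Longrightarrow\ \limsup_{\varepsilon\to0} N/N_*\le a\beta^{-d},\\
\text{all methods have error}\gtrsim\tau^\beta&\ \Longrightarrow\ \liminf_{\varepsilon\to0} N/N_*\ge a\beta^{-d}.
\end{aligned}\tag{1}
$$

For lower bounds, we measure the sensitivity of the integral to perturbations that a design $X$ does not see:
$$
\sigma(g,X)=\max\left\{\left|\int_\Omega T'(g)\,up\,\rho\right|:\ p\in\mathcal P_m,\ p|_X=0,\ \|p\|\le1\right\}.
$$

**Proposition 2.2 (proof in Appendix A.2).** Let $T\in C^2$ and $0\le\beta<1$. For each $m$, let $g_*$ be a random function with $\|g_*\|_{\mathcal H_k}\le B/2$. Suppose that $\mathbb E\,\sigma(g_*,X)\gtrsim\tau^\beta$ uniformly over all designs of at most $n=n(m)$ points. Then every non-adaptive method with budget $n$, deterministic or randomized, has error $\gtrsim\tau^{1+\beta}$. If $g_*$ is not random, this also holds for adaptive methods.

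## 3 Connections to Cubature Rules with Movable Nodes

We parametrize nodes as $x=\cos\theta$, coordinatewise, so that they stay in $\Omega$ when moved. Write $h^\circ(\theta)=h(\cos\theta)$. A *rule* is a list $Q=(w_i,\theta_i)_{i=1}^n$ with $w_i\in\mathbb R$ and $\theta_i\in\mathbb R^d$. Its nodes $x_i=\cos\theta_i$ need not be distinct. Set
$$
Q(h)=\sum_iw_ih(x_i),\qquad \operatorname{dist}(Q,Q')=\sum_i\big(|w_i-w_i'|+|\theta_i-\theta_i'|\big).
$$

**Definition 3.1.** For an index set $F$, let
$$
|p|_{Q,F}=\max\Big\{\max_i|p(x_i)|,\ \max_{i\notin F}|w_i|\,|\nabla p^\circ(\theta_i)|\Big\}.
$$
For $A\ge1$, the rule $Q$ is *$A$-stable on $\mathcal P_m$ with $F$ frozen* if $\max_i|w_i|\le A$ and $\|p\|\le A|p|_{Q,F}$ for all $p\in\mathcal P_m$. If $F$ is not mentioned, it is empty.

Stability means that any small change of the moments can be realized by changing the coefficients and moving the nodes outside $F$.

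**Lemma 3.2 (Correction; proof in Appendix B.1).** Let $m\ge1$, and let $Q$ be $A$-stable on $\mathcal P_m$ with $F$ frozen.

1. Every rule within distance $1/(2A^2m^2)$ of $Q$ is $2A$-stable on $\mathcal P_m$ with $F$ frozen.
2. Let $E$ be a functional on $\mathcal P_m$ with $\|E\|\le1/(4A^3m^2)$. There is a rule $Q'$ such that $Q'=Q+E$ on $\mathcal P_m$, $\operatorname{dist}(Q,Q')\le2A\|E\|$, and $\theta_i'=\theta_i$ for $i\in F$.

The next lemma is the key to reusing nodes. A stable rule contains nodes that determine polynomials of degree $t$, and freezing them costs only $t+1$ degrees of controllable moments.

Call $F$ an *interpolation set for $\mathcal P_t$ with constant $\Lambda$* if $|F|=D_t$ and $\|p\|\le\Lambda\max_{i\in F}|p(x_i)|$ for all $p\in\mathcal P_t$.

**Lemma 3.3 (Freezing; proof in Appendix B.2).** Let $Q$ be $A$-stable on $\mathcal P_m$ with $A\lesssim1$, and let $t\le m/2$.

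1. Let $F'$ be an interpolation set for a degree below $t$ with constant $\Lambda'$, or let $F'=\emptyset$ and $\Lambda'=0$. Then $F'$ extends to an interpolation set for $\mathcal P_t$ with constant $\Lambda'+A^2mD_m(1+\Lambda')$.
2. If $|F|\le D_t$, then $Q$ is $A'$-stable on $\mathcal P_{m-t-1}$ with $F$ frozen, where $A'\lesssim1$.

We also need a rule to start from.

**Proposition 3.4 (proof in Appendices B.4–B.6).** Let $\delta>0$, and let $\mathcal W\subset C(\Omega)$ be a compact set of strictly positive functions. There is a constant $c$ such that, for all large $m$ and all $\omega\in\mathcal W$, some rule $Q$ has at most $(1+\delta)m^d/(d+1)!$ nodes, is $m^c$-stable on $\mathcal P_m$, and satisfies $Q(p)=\int_\Omega p\omega$ for all $p\in\mathcal P_m$.

**Progressive Freezing.** Under Assumption 1, an evaluation of $f$ reveals the value of $g$. Fix an integer $J\ge1$, put $\delta=1/(2J)$, and let $m$ be a large multiple of $2J$. Whenever an estimate $g_j$ of $g$ is formed, define
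$$
L_j(h)=\int_\Omega h\,T'(g_j)\,\rho .
$$

1. *Pilot.* Evaluate $g$ at $D_{\delta m}$ Fekete points of $\Omega$, that is, points maximizing the absolute Vandermonde determinant. Let $g_0\in\mathcal P_{\delta m}$ be the interpolant. Take a rule $Q_0$ for the weight $T'(g_0)\rho$ from Prop. 3.4, and set $F_0=\emptyset$.
2. *For $j=1,\dots,J$:*
   - Extend $F_{j-1}$ to an interpolation set $F_j$ for $\mathcal P_{j\delta m}$ among the nodes of $Q_{j-1}$, by Lemma 3.3.
   - Evaluate $g$ at the new nodes, and let $g_j\in\mathcal P_{j\delta m}$ interpolate $g$ on $F_j$.
   - Keeping $F_j$ frozen, use Lemma 3.2 to find $Q_j$ with
   $$
   Q_j-Q_{j-1}=L_j-L_{j-1}\quad\text{on }\mathcal P_{(1-j\delta)m-1}.\tag{2}
   $$
3. *Output.* Evaluate $g$ at the remaining nodes of $Q_J$ and return
$$
\hat I=\int_\Omega\big(T(g_J)-T'(g_J)g_J\big)\rho+Q_J(g).
$$

The correction in round $j$ has size about $\tau^{(j-1)\delta}$. The part of $g$ that (2) does not control has size about $\tau^{1-j\delta}$. Their product is $\tau^{1-\delta}$ in every round.

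**Theorem 3.5 (proof in Appendix B.3).** Under Assumption 1, the method is well defined for all large $m$ divisible by $2J$. It uses at most $(1+(d+3)\delta)m^d/(d+1)!$ evaluations, in $J+2$ batches, and
$$
\sup_{g\in\mathcal B}|I(g)-\hat I|\lesssim\tau^{1-\delta}.
$$
The same bound holds for the usual ABQ estimate $\int_\Omega T(\bar g)\rho$, where $\bar g$ is the Gaussian process posterior mean given all these evaluations.

## 4 The Power of Adaptivity in Bayesian Quadrature

We now show that Thm. 3.5 is out of reach for non-adaptive methods, and that it is optimal among adaptive ones.

### 4.1 Lower Bounds

The first result says that a fixed design must be as large as a design that recovers the whole latent function. Under Assumption 2, a slowly oscillating $g$ produces high harmonics in $T'(g)$, and these detect every polynomial that the design misses.

**Proposition 4.1 (proof in Appendix C.1).** Under Assumptions 1 and 2, for every $\beta>0$, every deterministic or randomized non-adaptive method with fewer than $D_m$ evaluations has error $\gtrsim\tau^{1+\beta}$.

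Special densities may admit cubature rules that beat the parameter count, so the adaptive lower bound needs a notion of a typical density. Let $\rho_0$ be positive and continuous, and let $\kappa\in(0,1)$ satisfy $\kappa(1-\kappa)^{-d}<\min\rho_0$. Consider
$$
\rho=\rho_0+\sum_{\alpha\in\mathbb N_0^d}\kappa^{|\alpha|+1}\xi_\alpha x^\alpha,\tag{3}
$$
where $|\alpha|$ is the total degree and the $\xi_\alpha$ are independent and uniform on $[-1,1]$. A statement holds for *almost every density* if it holds with probability one for every such $\rho_0$ and $\kappa$. The perturbation can be arbitrarily small, and methods know the realized $\rho$.

**Proposition 4.2 (proof in Appendix C.2).** Let $T$ satisfy Assumption 1 or be a non-constant polynomial. Every method with budget $n$, including adaptive and randomized ones, has error $\gtrsim\tau$ in each of the following cases:

1. $n<D_{\lfloor m/2\rfloor}$, for every density;
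2. $n\le(1-\delta)D_m/(d+1)$ with $\delta>0$ fixed, for almost every density.

### 4.2 The Exact Gain

**Theorem 4.3 (proof in Appendix C.3).** Let $d\ge1$, and let $T$ satisfy Assumptions 1 and 2. For every positive continuous density, as $\varepsilon\to0$,
$$
N^{\rm non}(\varepsilon)\sim N_*(\varepsilon),\qquad
2^{-d}-o(1)\le\frac{N^{\rm ad}(\varepsilon)}{N_*(\varepsilon)}\le\frac1{d+1}+o(1).
$$
For almost every density, and for every density if $d=1$,
$$
\lim_{\varepsilon\to0}\frac{N^{\rm non}(\varepsilon)}{N^{\rm ad}(\varepsilon)}=d+1 .
$$
All statements remain true if randomized methods are allowed in either complexity.

Let $e_n^{\rm non}$ and $e_n^{\rm ad}$ be the minimal errors with budget $n$. Inverting the asymptotics above gives the following.

**Corollary 4.4.** Under the same assumptions, for every positive continuous density,
$$
\log\frac1{e_n^{\rm non}}\sim\frac{(d!\,n)^{1/d}\log n}{2d},\qquad
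e_n^{\rm ad}\le\big(e_n^{\rm non}\big)^{(d+1)^{1/d}-o(1)}.
$$
In particular, $e_n^{\rm non}/e_n^{\rm ad}$ grows faster than every power of $n$. For $d=1$, we have $e_n^{\rm non}=n^{-(1/2+o(1))n}$ and $e_n^{\rm ad}=n^{-(1+o(1))n}$.

Polynomial transformations behave differently.

**Theorem 4.5 (proof in Appendix C.3).** Let $T$ be a non-constant polynomial. For every positive continuous density, $N^{\rm non}\le(1+o(1))N_*/(d+1)$. For almost every density, and for every density if $d=1$,
$$
N^{\rm non}(\varepsilon)\sim N^{\rm ad}(\varepsilon)\sim N_*(\varepsilon)/(d+1).
$$

### 4.3 Discussion of Existing Methods

The exponential model of MMLT [8] is covered by Thm. 4.3. By Thm. 3.5, the optimal complexity is attained with the estimator analyzed in [14], so only the design has to change.

The square model of WSABI [12] is covered by Thm. 4.5. Its integrands are non-negative, yet for almost every density a fixed linear rule is optimal to leading order. Positivity alone therefore does not explain the gain.

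The weakly adaptive methods of [14] include the non-adaptive rule that maximizes the posterior variance. By Prop. 4.1, no guarantee that holds for that whole class can reach the adaptive complexity in Thm. 4.3.

## 5 Conclusion and Outlook

For the Gaussian kernel, we have determined the worst-case value of adaptivity in Bayesian quadrature. With the common non-polynomial transformations it saves a factor $d+1$ in evaluations, because node positions can be fitted to a weight that depends on the integrand. Progressive freezing realizes the whole saving.

The results are asymptotic in $\varepsilon$ for fixed $d$. They count exact evaluations and ignore the cost of computing the nodes. We do not claim that an existing acquisition function achieves the gain, and finding a simple one that does is a natural next step. For a specified density and $d\ge2$, the gain is located only between $d+1$ and $2^d$. The exact gain with a fixed number of batches also remains open.

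## References

[1] J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 4, 1995.

[2] N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*. Elsevier, 1995.

[3] N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.*, 11, 1971.

[4] G. Blekherman and Z. Teitler. On maximum, typical and generic ranks. *Math. Ann.*, 362, 2015.

[5] E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

[6] J. Buczyński and M. Michałek. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052, 2026.

[7] X. Cai and J. Scarlett. Kernelized normalizing constant estimation: Bridging Bayesian quadrature and Bayesian optimization. *AAAI*, 2024.

[8] H. R. Chai and R. Garnett. Improving quadrature for constrained integrands. *AISTATS*, 2019.

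[9] A. De Paris. The asymptotic leading term for maximum rank of ternary forms of a given degree. arXiv:1510.08048, 2015.

[10] M. Fisher, C. Oates, C. Powell and A. Teckentrup. A locally adaptive Bayesian cubature method. *AISTATS*, 2020.

[11] L. M. Graves. Some mapping theorems. *Duke Math. J.*, 17, 1950.

[12] T. Gunter, M. A. Osborne, R. Garnett, P. Hennig and S. J. Roberts. Sampling for inference in probabilistic models with fast Bayesian quadrature. *NIPS*, 2014.

[13] D. Holzmüller and F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. *JMLR*, 26, 2025.

[14] M. Kanagawa and P. Hennig. Convergence guarantees for adaptive Bayesian quadrature methods. *NeurIPS*, 2019.

[15] T. Karvonen. Approximation in Hilbert spaces of the Gaussian and other weighted power series kernels. arXiv:2209.12473, 2022.

[16] D. Krieg, E. Novak and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024; Part 2: Non-symmetric convex sets. arXiv:2610.33733, 2026.

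[17] M. Mahsereci and T. Karvonen. Bayesian quadrature. arXiv:2602.16218, 2026.

[18] V. E. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 99, 1999.

[19] E. Novak. On the power of adaption. *J. Complexity*, 12, 1996.

[20] M. A. Osborne, D. Duvenaud, R. Garnett, C. E. Rasmussen, S. J. Roberts and Z. Ghahramani. Active learning of model evidence using Bayesian quadrature. *NIPS*, 2012.

[21] T. N. L. Patterson. The optimum addition of points to quadrature formulae. *Math. Comp.*, 22, 1968.

[22] D. P. Petersen and D. Middleton. Reconstruction of multidimensional stochastic fields from discrete measurements of amplitude and gradient. *Information and Control*, 7, 1964.

[23] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 52, 2006.

[24] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

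[25] T. Weiland, T. Karvonen and P. Hennig. Hierarchical Bayesian quadrature. arXiv:2607.10793, 2026.

[26] H. Xiao and Z. Gimbutas. A numerical algorithm for the construction of efficient quadrature rules in two and higher dimensions. *Comput. Math. Appl.*, 59, 2010.

## A Appendices for Section 2

We use four standard facts throughout.

- **(P1)** On $\mathcal P_m$, the norms of $C(\Omega)$ and $L_2(\Omega)$ and the $\ell_1,\ell_2,\ell_\infty$ norms of the monomial coefficients agree up to factors $C^m$.
- **(P2)** If $pq\in\mathcal P_m$, then $\|p\|\|q\|\lesssim\|pq\|$. This is Gelfond's inequality [5, Lemma 1.6.11] combined with (P1).
- **(P3)** For $p\in\mathcal P_m$, Bernstein's inequality gives $|\nabla p^\circ|\le m\|p\|$ and $\|\nabla^2p^\circ\|_{\rm op}\le m^2\|p\|$.
- **(P4)** Interpolation from $\mathcal P_t$ at Fekete points has operator norm at most $D_t$, by Cramer's rule. An interpolation operator of norm $\Lambda$ has error at most $1+\Lambda$ times the best approximation error.

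### A.1 Proof of Lemma 2.1

By [23], $\mathcal H_k$ consists of the functions $g=u\sum_\alpha c_\alpha x^\alpha$ for which
$$
\|g\|_{\mathcal H_k}^2=\sum_\alpha c_\alpha^2\,\alpha!\,(\gamma^2/2)^{|\alpha|}<\infty .
$$
By Cauchy–Schwarz, each $g\in\mathcal B$ extends to an entire function with $|g(z)|\le Be^{2|z|^2/\gamma^2}$. If $T$ is a polynomial, then $|T(g(z))|\le Ce^{C|z|^2}$ as well.

Cauchy's estimate on the polydisc of radius $\sqrt t$ bounds the Taylor coefficient of index $\alpha$ of either function by $C^tt^{-|\alpha|/2}$. Summing $(1+d|\alpha|)C^tt^{-|\alpha|/2}$ over $|\alpha|>t$ proves part 1.

Part 2 follows from (P1) and $\alpha!\le m^m$. Part 3 follows from $|c_\alpha|\le|a^\alpha|/\alpha!$. ∎

### A.2 Proof of Prop. 2.2

Write $\ell(p)=\int T'(g_*)up\rho$. Whenever $g_*+s\,up\in\mathcal B$, Taylor's theorem gives
$$
|I(g_*+s\,up)-I(g_*)-s\ell(p)|\le Cs^2\|p\|^2.\tag{4}
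$$

*Deterministic methods.* In the adaptive case, let $X$ be the design produced on input $g_*$. In the non-adaptive case, let $X$ be the fixed design and choose a realization of $g_*$ with $\sigma(g_*,X)\gtrsim\tau^\beta$.

Let $p$ attain $\sigma(g_*,X)$. By Lemma 2.1, $g_*+s\,up\in\mathcal B$ for $s=C^{-m}\tau$ with $C$ large. This function and $g_*$ produce the same data. By (4) and $\beta<1$, their integrals differ by $\gtrsim\tau^{1+\beta}$. The error is at least half this difference.

*Randomized methods.* Let $p\in\mathcal P_m$ have independent standard normal monomial coefficients, with $p$, $g_*$ and the seed independent. Let $\mathcal E$ be the event that the coefficient vector has Euclidean norm at most $e^m$. Then $\mathbb P(\mathcal E^c)=o(\tau)$. Choose $s=C^{-m}\tau$ so that $g=g_*+s\,up$ lies in $\mathcal B$ on $\mathcal E$, and run the method on $g$.

Condition on $g_*$, the seed, and the successive values of $p$ at the queried points $X$. Each query is determined by what has already been conditioned on, so the usual Gaussian conditioning formula applies at each step. Hence $\ell(p)$ is conditionally Gaussian. Its standard deviation $\varsigma$ is the norm of $\ell$ on $\{q\in\mathcal P_m:q|_X=0\}$ with respect to the Euclidean coefficient norm.

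By (P1), $\sigma(g_*,X)\lesssim\varsigma\lesssim1$. Thus $\mathbb E\varsigma\gtrsim\tau^\beta$, because either $g_*$ is fixed or $X$ is independent of it.

With conditional probability at least $1/2$, the output differs from $I(g_*)+s\ell(p)$ by at least $s\varsigma/2$. By (4), the worst-case expected error is therefore at least
$$
\tfrac s2\big(\tfrac12\mathbb E\varsigma-C^m\mathbb P(\mathcal E^c)\big)-C^ms^2\gtrsim\tau^{1+\beta}.\qquad∎
$$

## B Appendices for Section 3

### B.1 Proof of Lemma 3.2

We use the following form of Graves' theorem [11].

**Lemma B.1.** Let $\Phi$ be a $C^1$ map between finite-dimensional normed spaces. Suppose that $\|\Phi'(z_0)^*p\|\ge\|p\|/A$ for all $p$, and that $\|\Phi'(z)-\Phi'(z_0)\|\le1/(2A)$ whenever $\|z-z_0\|\le s_0$. If $\|E\|\le s_0/(2A)$, then $\Phi(z)=\Phi(z_0)+E$ for some $z$ with $\|z-z_0\|\le2A\|E\|$.

*Proof.* By duality, every vector $r$ has a preimage under $\Phi'(z_0)$ of norm at most $A\|r\|$. Starting at $z_0$, repeatedly add such a preimage of the current residual. Each step at least halves the residual, and the total length of the steps is at most $2A\|E\|\le s_0$. ∎

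Now let $\Phi$ map the coefficients and the unfrozen angles, with the norm defining $\operatorname{dist}$, to the functional that the rule induces on $\mathcal P_m$. Then $\|\Phi'(Q)^*p\|=|p|_{Q,F}$. If $\operatorname{dist}(Q,Q')\le s$, then by (P3) both
$$
|p^\circ(\theta_i')-p^\circ(\theta_i)|\quad\text{and}\quad|w_i'\nabla p^\circ(\theta_i')-w_i\nabla p^\circ(\theta_i)|
$$
are at most $Am^2s\|p\|$. Taking $s=s_0=1/(2A^2m^2)$ gives part 1 and the hypothesis of Lemma B.1, which gives part 2. ∎

### B.2 Proof of Lemma 3.3

*Part 1.* Let $p\in\mathcal P_t$ and $M=\max_i|p(x_i)|$. By (P3), $|p^2|_{Q,\emptyset}\le AmM\|p\|$. Stability applied to $p^2$ gives
$$
\|p\|\le A^2m\max_i|p(x_i)|.\tag{5}
$$
Let $V$ be the subspace of $\mathcal P_t$ that vanishes on the nodes in $F'$. It has dimension $D_t-|F'|$, and evaluation at all nodes is injective on $V$ by (5).

Choose a set $F''$ of $\dim V$ indices that maximizes the absolute evaluation determinant of a basis of $V$. This determinant is nonzero, so $F''$ is disjoint from $F'$. Cramer's rule and (5) give
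$$
\|v\|\le A^2mD_m\max_{i\in F''}|v(x_i)|\qquad(v\in V).
$$
Apply this to $v=p-\Pi'p$, where $\Pi'$ is interpolation on $F'$, or zero if $F'$ is empty. This gives the stated constant for $F'\cup F''$.

*Part 2.* Since $|F|<D_{t+1}$, some $q\in\mathcal P_{t+1}$ with $\|q\|=1$ vanishes on the nodes in $F$. For $p\in\mathcal P_{m-t-1}$,
$$
|w_i||\nabla(pq)^\circ(\theta_i)|\le|w_i||\nabla p^\circ(\theta_i)||q(x_i)|+Am|p(x_i)|.
$$
The first term on the right vanishes for $i\in F$. By (P2),
$$
\|p\|\lesssim\|pq\|\le A|pq|_{Q,\emptyset}\le A(1+Am)|p|_{Q,F}.\qquad∎
$$

### B.3 Proof of Theorem 3.5

By Lemma 2.1 and (P4), $\|g-g_0\|\lesssim\tau^\delta$. The set $\mathcal B$ is relatively compact in $C(\Omega)$. For each $m$, the pilot interpolants form a bounded finite-dimensional set, and these sets approach $\mathcal B$ uniformly. Hence all weights $T'(g_0)\rho$ lie in one compact set of strictly positive functions. By Prop. 3.4, $Q_0$ is $m^c$-stable, with $c$ independent of $g$.

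Put $b_j=\delta\max\{1,j-1\}$. We show by induction that, for $1\le j\le J$, the set $F_j$ has interpolation constant $\lesssim1$ and
$$
\|g-g_j\|\lesssim\tau^{j\delta},\qquad
\|L_j-L_{j-1}\|\lesssim\tau^{b_j},\qquad
\operatorname{dist}(Q_j,Q_{j-1})\lesssim\tau^{b_j}.\tag{6}
$$
Here $L_j-L_{j-1}$ is a functional on $C(\Omega)$.

The earlier steps give $\operatorname{dist}(Q_{j-1},Q_0)\lesssim\tau^\delta$. So $Q_{j-1}$ is $2m^c$-stable on $\mathcal P_m$ by Lemma 3.2(1). The nodes in $F_{j-1}$ have not moved since they were evaluated, and Lemma 3.3(1) provides $F_j$ with constant $\lesssim1$.

Lemma 2.1 and (P4) now give the first bound in (6). The second follows because $T'$ is locally Lipschitz. By Lemma 3.3(2), $Q_{j-1}$ is $C^m$-stable on $\mathcal P_{(1-j\delta)m-1}$ with $F_j$ frozen. Since $b_j>0$, the smallness condition of Lemma 3.2(2) holds for large $m$. This yields $Q_j$ and the third bound. The number of steps is fixed, so all constants remain independent of $m$.

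Next we track $(Q_j-L_j)(g)$. Exactness of $Q_0$ and Lemma 2.1 give $|(Q_0-L_0)(g)|\lesssim\tau$. For $j\ge1$, choose $p_j\in\mathcal P_{(1-j\delta)m-1}$ with $\|g-p_j\|_{C^1}\lesssim\tau^{1-j\delta}$. By (2) and (6),
$$
\begin{aligned}
|(Q_j-L_j)(g)-(Q_{j-1}-L_{j-1})(g)|
&\le|(Q_j-Q_{j-1})(g-p_j)|+|(L_j-L_{j-1})(g-p_j)|\\
&\lesssim\tau^{b_j}\,\tau^{1-j\delta}\le\tau^{1-\delta}.
\end{aligned}
$$
Summing over $j$ gives $|(Q_J-L_J)(g)|\lesssim\tau^{1-\delta}$. Finally,
$$
I(g)-\hat I=\int\big(T(g)-T(g_J)-T'(g_J)(g-g_J)\big)\rho+(L_J-Q_J)(g).
$$
The integral is $O(\|g-g_J\|^2)\lesssim\tau$, because $J\delta=1/2$.

Apart from the $D_{\delta m}\sim\delta^dm^d/d!$ pilot points, every evaluated point is a node of $Q_J$. This gives the budget.

The posterior mean $\bar g$ is the minimum-norm interpolant of the data, so $\bar g\in\mathcal B$. On input $\bar g$, the method sees the same data and returns the same $\hat I$. Therefore $|I(g)-I(\bar g)|$ is at most twice the worst-case error. ∎

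### B.4 Regular Null Rules

In this subsection nodes are arbitrary points of $\mathbb R^d$. Let $V$ be a finite-dimensional space of polynomials. A list $Z=(W_i,y_i)$ with all $W_i\ne0$ is *null on $V$* if $\sum_iW_ip(y_i)=0$ for all $p\in V$. It is *regular on $V$* if no nonzero $p\in V$ vanishes together with its gradient at all the $y_i$. Equivalently, the map from coefficients and nodes to $V^*$ has a surjective differential at $Z$. Both properties pass to subspaces.

Let $z_d(r)$ be the least size of a regular null rule on $\mathcal P_r(\mathbb R^d)$, with $z_d(r)=0$ for $r<0$.

**Lemma B.2.** For $d\ge3$, $z_d(r)\le r^d/(d+1)!+O(r^{d-1})$.

*Proof.* **Dimension three.** It suffices to treat odd $r$. Put $N=r+4=2s+1$, and arrange $0,\dots,N-1$ on a cycle. Call a triple of distinct indices *central* if its three cyclic gaps are all at most $s$. A pair at cyclic distance $h\le s$ lies in exactly $h$ central triples, so the number of central triples is
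$$
\frac N3\sum_{h=1}^sh=\frac{N(N^2-1)}{24}.
$$
Let $y(a,b,c)=(a+b+c,\ ab+bc+ca,\ abc)$. Our nodes are the points $y(i,j,l)$ for central $\{i,j,l\}$. For $p\in\mathcal P_r$, the polynomial $\tilde p=p\circ y$ is symmetric and has degree at most $r$ in each variable.

To obtain the coefficients, let $\lambda_i=\prod_{j\ne i}(i-j)^{-1}$, so that $\sum_i\lambda_iq(i)=0$ whenever $\deg q\le N-2$. Let $c_{ij}\in[-s,s]$ represent $j-i$ modulo $N$. Then
$$
\sum_{i,j,l}(c_{ij}+c_{jl}+c_{li})\,\lambda_i\lambda_j\lambda_l\,(i-j)(j-l)(l-i)\,\tilde p(i,j,l)=0,
$$
because each of the three terms vanishes on summing over the index absent from its factor $c$. The summand is symmetric in $i,j,l$. For $i<j<l$, the first factor is $N$ if the triple is central and $0$ otherwise. This is a null rule with a nonzero coefficient at each node.

For regularity, suppose that $p$ and $\nabla p$ vanish at all nodes. We show that $\tilde p(i,j,\cdot)\equiv0$ for $i\ne j$, by downward induction on the cyclic distance $h$ between $i$ and $j$.

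Consider the $N-h-1$ indices $l$ outside the closed short arc from $i$ to $j$. Exactly $h$ of them complete a central triple, and these are double zeros of $\tilde p(i,j,\cdot)$. Each of the others is at cyclic distance greater than $h$ from $i$ or from $j$, and so is a zero by induction and symmetry. For $h=s$ there are no others. This gives $N-1>r$ zeros with multiplicity, which proves the claim.

For every real $c$, the polynomial $\tilde p(i,\cdot,c)$ now has $N-1$ zeros and vanishes. Since this holds for all $i$, we get $\tilde p=0$. The image of $y$ has nonempty interior, so $p=0$.

**Raising the dimension.** We claim that
$$
z_{d+1}(r)\le(d+1)z_d(r)+z_{d+1}(r-d-2).\tag{7}
$$
Iterating (7) turns the leading term $r^d/(d+1)!$ into $r^{d+1}/(d+2)!$, and so proves the lemma.

Let $(W_i,y_i)$ be a smallest regular null rule on $\mathcal P_r(\mathbb R^d)$. Let $e_0=0$, and let $e_1,\dots,e_d$ be the unit vectors. For small $h\ne0$, no nonzero polynomial in $\mathcal P_r(\mathbb R^d)$ vanishes on $Y=\{y_i+he_j:0\le j\le d\}$. Indeed, the linear map that records values and difference quotients tends to an injective map as $h\to0$. Fix such an $h$.

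Use coordinates $(x,t)$ on $\mathbb R^{d+1}$ and put $V=\mathcal P_r(\mathbb R^{d+1})$. For $\eta\neq0$, let $Z_\eta$ have coefficient $W_i$ at $(y_i+he_j,\,j\eta)$ for all $i$ and $j$. It is null on $V$. Let $\mathcal K_\eta\subset V$ consist of the polynomials that vanish with their gradients at all its nodes.

By regularity, each $p\in\mathcal K_\eta$ vanishes on the hyperplanes $t=j\eta$. Thus $p=q\prod_{j=0}^d(t-j\eta)$. Since $\partial_tp$ vanishes at the nodes, so does $q$.

Along a sequence $\eta\to0$, the spaces $\mathcal K_\eta$ have constant dimension and converge to a space $\mathcal K_0$. Division by a monic polynomial in $t$ is continuous. So each element of $\mathcal K_0$ has the form $t^{d+1}q$ with $q(\cdot,0)=0$ on $Y$, which forces $q(\cdot,0)\equiv0$. Hence
$$
\mathcal K_0\subset t^{d+2}\mathcal P_{r-d-2}(\mathbb R^{d+1}).
$$

If $r<d+2$, then $\mathcal K_\eta=\{0\}$ along the sequence and we are done. Otherwise take a smallest regular null rule on $\mathcal P_{r-d-2}(\mathbb R^{d+1})$, translate it off $\{t=0\}$, and divide each coefficient by the value of $t^{d+2}$ at its node. The result is regular and null on $\mathcal K_0$. By the implicit function theorem, for some small $\eta$ in the sequence, a nearby rule $Z'$ is regular and null on $\mathcal K_\eta$.

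It remains to join the two rules. Write $Z_\eta=(V_\nu,v_\nu)$, and consider the following element of $V^*$, with $Z''$ varying near $Z'$:
$$
\Phi_s(a,b,Z'')(p)=Z''(p)+\sum_\nu(V_\nu/s+a_\nu)\,p(v_\nu+sb_\nu).
$$
Since $Z_\eta$ is null, this is a polynomial in the real parameter $s$, and
$$
\Phi_0(a,b,Z'')(p)=Z''(p)+\sum_\nu\big(a_\nu p(v_\nu)+V_\nu b_\nu\cdot\nabla p(v_\nu)\big).
$$
The last sum ranges over the annihilator of $\mathcal K_\eta$, which contains $Z'$. So $\Phi_0$ has a zero with $Z''=Z'$. Its differential there is surjective: the variables $(a,b)$ span the annihilator, and $Z''$ spans the quotient $\mathcal K_\eta^*$.

By the implicit function theorem, $\Phi_s$ has a nearby zero with surjective differential for small $s\ne0$. All its coefficients are nonzero, so it is a regular null rule on $V$. This proves (7). ∎

### B.5 Proof of Prop. 3.4 for $d\ge3$

Fix $r$ and a regular null rule $(W_i,y_i)$ on $\mathcal P_r$ with at most $(1+\delta/2)r^d/(d+1)!$ nodes. Rescale it so that $y_i=\cos\varphi_i$ with $\varphi_i\in(0,\pi)^d$. Put $\ell=\lceil m/r\rceil$. Let $Z$ have coefficient $W_i$ at each of the angles
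$$
(\varphi_i+2\pi\nu)/\ell,\qquad\nu\in\{0,\dots,\ell-1\}^d .
$$
For large $m$ its size is within the required bound.

Let $\chi_\ell(\cos\theta)=\cos\ell\theta$ be the Chebyshev polynomial, applied coordinatewise to vectors. The nodes belonging to $y_i$ form the tensor grid $X_i=\chi_\ell^{-1}(y_i)$.

*The rule is null on $\mathcal P_m$.* The sum of $\prod_l\chi_{\alpha_l}(x_l)$ over $X_i$ is zero unless $\ell$ divides every $\alpha_l$. In that case it equals $\ell^d\prod_l\chi_{\alpha_l/\ell}(y_{i,l})$. For $|\alpha|\le m$ this is a polynomial of degree at most $r$ in $y_i$, so the weighted sum over $i$ vanishes.

*The rule is stable.* At each coordinate $\theta$ of each node, $|\sin\ell\theta|\ge c>0$. Hence $|\sin\theta|\ge c/\ell$ and $|\chi_\ell'(\cos\theta)|\ge c\ell$. Also $|\chi_\ell'|\le\ell^2$ on $[-1,1]$. The univariate Lagrange polynomials of the grids have the form
$$
\frac{\chi_\ell(x)-\chi_\ell(x_0)}{(x-x_0)\chi_\ell'(x_0)}
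$$
and are therefore bounded by $C\ell$. So tensor interpolation on $X_i$ has norm $m^{O(1)}$.

The univariate polynomials $x^b\chi_\ell(x)^a$ with $0\le b<\ell$ have degrees $a\ell+b$, which take each value exactly once. So every $p\in\mathcal P_m$ can be written as $p(x)=R(x,\chi_\ell(x))$, where $R(x,y)$ has degree below $\ell$ in each $x_l$ and total degree at most $r$ in $y$.

Suppose that $|p|_{Z,\emptyset}\le1$. Then $R(\cdot,y_i)$ interpolates $p$ on $X_i$, so it is bounded by $m^{O(1)}$ on $\Omega$. By Markov's inequality, so is its gradient in $x$. On $X_i$ we have $|\nabla p|\le C\ell$ and
$$
\partial_lp(x)=\partial_{x_l}R(x,y_i)+\chi_\ell'(x_l)\,\partial_{y_l}R(x,y_i).
$$
Thus $\nabla_yR(\cdot,y_i)$ is bounded by $m^{O(1)}$ on $X_i$, and hence on $\Omega$. For each fixed $x$, regularity of the fixed rule $(W_i,y_i)$ now bounds $R(x,\cdot)$ by $m^{O(1)}$ on $\Omega$. Therefore $\|p\|\le m^{O(1)}$.

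Finally, apply Lemma 3.2 to $Z$ with $E(p)=s\int p\omega$, where $s\le1$ is a sufficiently small inverse power of $m$. Dividing the resulting coefficients by $s$ gives an exact, $m^{O(1)}$-stable rule. ∎

### B.6 Proof of Prop. 3.4 for $d\le2$

**A lattice.** Let $U=\{\xi\in\mathbb R^d:\sum_l|\xi_l|<1\}$. For $d=1$ let $\Gamma=\mathbb Z$. For $d=2$ let
$$
\Gamma=\{\xi:(\xi_1+\xi_2,\ \xi_1-\xi_2)=(i,\,2j/3)\text{ for integers }i\equiv j\bmod2\}.
$$
In both cases $\Gamma$ has covolume $2^d/(d+1)!$ and $\Gamma\cap U=\{0\}$.

Every translate of $U$ meets $\Gamma$ in an affinely independent set. This is clear for $d=1$. For $d=2$, in the rotated coordinates $U$ is an open square of side $2$. It meets at most three consecutive rows of $\Gamma$, each in at most one point. If there are three points, the outer two have the same first coordinate and the middle one does not.

The dual lattice $\Gamma^*=\{\lambda:\lambda\cdot\Gamma\subset2\pi\mathbb Z\}$ has covolume $a=\pi^d(d+1)!$. For Schwartz $\psi$, with $\hat\psi(\zeta)=\int\psi(z)e^{-i\zeta\cdot z}dz$, Poisson summation gives
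$$
a\sum_{\lambda\in\Gamma^*}e^{i\xi\cdot\lambda}\psi(z-\lambda)=\sum_{\nu\in\Gamma}\hat\psi(\xi+\nu)e^{i(\xi+\nu)\cdot z}.\tag{8}
$$

Fix a small $\eta>0$, and put $M=(1+\eta)m$ and $U_0=\overline U/(1+\eta)$. For $p\in\mathcal P_m$, the function $P(z)=p^\circ(z/M)$ has frequencies in $U_0$.

**A sampling formula.** There are Schwartz functions $\psi_0,\dots,\psi_d$, independent of $m$, such that
$$
P(z)=\sum_{\lambda\in\Gamma^*}\Big(P(\lambda)\psi_0(z-\lambda)+\sum_{l=1}^d\partial_lP(\lambda)\psi_l(z-\lambda)\Big).\tag{9}
$$
To see this, put $b_\zeta(\xi)=a^{-1}(\hat\psi_0(\zeta)+i\sum_l\xi_l\hat\psi_l(\zeta))$. By (8), we need affine functions $b_\zeta$, smooth and compactly supported in $\zeta$, with $b_{\xi+\nu}(\xi)=\mathbf 1_{\nu=0}$ for $\xi\in U_0$ and $\nu\in\Gamma$.

For $\zeta_0\in U_0$, take an affine function $b$ with $b(0)=1$ that vanishes at the other points of $\Gamma\cap(U-\zeta_0)$. Then $b_\zeta(\xi)=b(\xi-\zeta)$ has the required values for all $\zeta$ with $|\zeta-\zeta_0|<\operatorname{dist}(U_0,U^c)$. Combine these local solutions using finitely many smooth cutoffs that sum to one on $U_0$.

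**Three estimates.** Let $S=[0,\pi M]^d$. Let $S^+$ and $S^-$ be $S$ enlarged and shrunk by $\eta M$ on every side. Put $\|P\|_1=\int_S|P|$. By evenness and periodicity, $|P|$ has the same integral over each cube $S+\pi M\nu$ with $\nu\in\mathbb Z^d$.

Define $v(z)=\omega(\cos(z/M))\prod_l\sin(z_l/M)$ on $S$, and $v=0$ elsewhere, so that $\int_\Omega p\omega=M^{-d}\int vP$. Uniformly over $\mathcal W$, for large $m$,
$$
\Big|a\sum_{\lambda\in\Gamma^*}v(\lambda)P(\lambda)-\int vP\Big|\le o(1)\|P\|_1,\tag{10}
$$
$$
\sum_{\lambda\in\Gamma^*\cap S^+}\ \sup_{|z-\lambda|\le1}\big(|P|+|\nabla P|+|\nabla^2P|\big)(z)\le C\|P\|_1,\tag{11}
$$
$$
\|P\|_1\le C\sum_{\lambda\in\Gamma^*\cap S^+}\big(|P(\lambda)|+|\nabla P(\lambda)|\big).\tag{12}
$$

To prove these, choose a real even Schwartz function $\phi$ with $\hat\phi=1$ on $U_0$ and $\operatorname{supp}\hat\phi\subset U$. Then $P=P*\phi$, which in particular gives $\|p\|\le C\|P\|_1$. By (8), $a\sum_\lambda\phi(z-\lambda)=1$.

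The difference in (10) equals $\int Pr$, where
$$
r(z)=a\sum_\lambda\big(v(\lambda)-v(z)\big)\phi(z-\lambda).
$$
The functions $v(M\cdot)$ are uniformly bounded and equicontinuous on $\mathbb R^d$, with a common compact support. With the rapid decay of $\phi$, this gives $|r(z)|\le o(1)(1+|z|/M)^{-d-1}$. Summing over the cubes proves (10).

Differentiating $P=P*\phi$ bounds the left side of (11) by $C\int|P(z)|(1+\operatorname{dist}(z,S^+))^{-d-1}dz$, which is at most $C\|P\|_1$. The same bound holds for every translate of $S^+$.

For (12), integrate the absolute value of (9) over $S$. The terms with $\lambda\in S^+$ give the right side. For $\lambda\notin S^+$,
$$
\int_S|\psi_l(z-\lambda)|\,dz\le CM^{-d-1}(1+|\lambda|/M)^{-d-1}.
$$
By (11) on translates of $S^+$, these terms contribute $o(1)\|P\|_1$ and can be absorbed into the left side.

**The rule.** At each $\lambda\in\Gamma^*\cap S^-$ place a node with coefficient $av(\lambda)$. At each $\lambda\in\Gamma^*\cap(S^+\setminus S^-)$ place two coincident nodes, with coefficients $av(\lambda)+1$ and $-1$. There are $(1+O(\eta))m^d/(d+1)!$ nodes, and all coefficients have modulus between two positive constants. Applied to $P$, this rule gives the lattice sum in (10).

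Apply Lemma B.1 with the maximum norm on changes of coefficients and positions $z$, and with the norm dual to $\|\cdot\|_1$ on functionals. By (12), the adjoint differential is bounded below by a constant. By (11), a change of size $s\le1$ alters the differential by at most $Cs$. By (10), the residual is $o(1)$.

So a change of size $o(1)$ gives a rule $(w_i,z_i)$ with $\sum_iw_iP(z_i)=\int vP$ for all $p\in\mathcal P_m$, and
$$
\|p\|\le C\|P\|_1\le C\sum_i\big(|P(z_i)|+|w_i||\nabla P(z_i)|\big).
$$
The rule $Q=(M^{-d}w_i,\ z_i/M)$ is therefore exact and $m^{O(1)}$-stable. Taking $\eta$ small in terms of $\delta$ completes the proof. ∎

## C Appendices for Section 4

### C.1 Proof of Prop. 4.1

We may assume $\beta<1$. Put $\delta=\beta/(2K+2)$, and choose $j\in[\delta m,\delta m+2]$ of the parity in Assumption 2. For $\zeta\in\mathbb R^d$ and $\varphi\in[0,2\pi]$, let
$$
g_{\zeta,\varphi}(x)=m^{-1}u(x)\cos(\zeta\cdot x/j+\varphi).
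$$
Expanding the powers of the cosine gives, for large $m$,
$$
\frac1{2\pi}\int_0^{2\pi}T'(g_{\zeta,\varphi}(x))e^{-ij\varphi}d\varphi=a_j(2m)^{-j}u(x)^jb(x)e^{i\zeta\cdot x},\tag{13}
$$
where
$$
b(x)=\sum_{l\ge0}\frac{a_{j+2l}}{a_j}\binom{j+2l}{l}\Big(\frac{u(x)}{2m}\Big)^{2l}.
$$
The term with $l=0$ is $1$. The term with index $l\ge1$ has modulus at most $(Ke(j+2)/(4m^2))^l$. Hence $1/2\le b\le3/2$ for large $m$.

Let $|X|<D_m$, and choose $p\in\mathcal P_m$ with $p|_X=0$ and $\|p\|=1$. Define
$$
H(\zeta)=\int_\Omega e^{i\zeta\cdot x}u^{j+1}b\,p\,\rho\,dx,\qquad q(x)=p(x)e^{-m|x|^2}\quad(x\in\mathbb R^d).
$$
Then $|H|\le C$. Fourier inversion and (P1) give
$$
(2\pi)^{-d}\int\hat q(\zeta)H(\zeta)\,d\zeta=\int_\Omega p^2e^{-m|x|^2}u^{j+1}b\rho\,dx\gtrsim1.\tag{14}
$$
Shifting the contour defining $\hat q(\zeta)$ by $-i\zeta/|\zeta|$ and using (P1) gives
$$
|\hat q(\zeta)|\le e^{-|\zeta|}C^m\int_{\mathbb R^d}(2+|x|)^me^{-m|x|^2}dx\lesssim e^{-|\zeta|}.
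$$
So there is a constant $R$, independent of $m$ and $X$, such that the region $|\zeta|>Rm$ contributes less than half of (14). It follows that the average of $|H|$ over $|\zeta|\le Rm$ is $\gtrsim1$.

Let $g_*=g_{\zeta,\varphi}$, with $\zeta$ uniform on this ball and $\varphi$ independent and uniform. By Lemma 2.1(3), $\|g_*\|_{\mathcal H_k}\le m^{-1}e^{\gamma^2R^2/(4\delta^2)}\le B/2$ for large $m$. Assumption 2 gives $|a_j|\ge cj^{-Kj}$. By (13),
$$
\mathbb E\,\sigma(g_*,X)\ge|a_j|(2m)^{-j}\,\mathbb E|H(\zeta)|\gtrsim m^{-(K+1)\delta m}=\tau^\beta .
$$
Prop. 2.2 completes the proof. ∎

### C.2 Proof of Prop. 4.2

Take $g_*=cu$, with $0<c\le B/2$ so small that $\omega=uT'(g_*)$ has no zero on $\Omega$. Then $\omega$ has constant sign. By Prop. 2.2 with $\beta=0$, it suffices to prove $\sigma(g_*,X)\gtrsim1$ uniformly over $|X|\le n$.

*Case 1.* Choose $q\in\mathcal P_{\lfloor m/2\rfloor}$ with $q|_X=0$ and $\|q\|=1$. Then $\sigma(g_*,X)\ge\int q^2|\omega|\rho\gtrsim1$ by (P1).

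*Case 2.* We may assume $\delta<1/4$. Write $D=D_m$, $n=\lfloor(1-\delta)D/(d+1)\rfloor$ and $s=(d+1)n$. Let $L(p)=\int p\omega\rho$, and let $\operatorname{ev}_x$ be evaluation at $x$. By duality, $\sigma(g_*,X)$ is the distance in $\mathcal P_m^*$ from $L$ to the span of $\{\operatorname{ev}_x:x\in X\}$.

In (3), condition on all $\xi_\alpha$ with $|\alpha|>m$. The remaining vector $\xi$ is uniform on $[-1,1]^D$. We have $L=\tilde L+G\xi$, where $\tilde L$ is fixed and
$$
(G\xi)(p)=\int_\Omega p\,\omega\,q_\xi,\qquad q_\xi=\sum_{|\alpha|\le m}\kappa^{|\alpha|+1}\xi_\alpha x^\alpha .
$$
Testing with $p=q_\xi$ and using (P1) gives $\|G\xi\|\gtrsim|\xi|_\infty$ for all $\xi\in\mathbb R^D$. In particular, $G$ is invertible. Define
$$
\Psi(w,x)=G^{-1}\Big(\sum_{i=1}^nw_i\operatorname{ev}_{x_i}-\tilde L\Big).
$$
This is a polynomial map $\mathbb R^s\to\mathbb R^D$ of degree at most $m+1$. For all $|X|\le n$,
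$$
\sigma(g_*,X)\gtrsim\operatorname{dist}_\infty(\xi,\operatorname{im}\Psi).\tag{15}
$$

We use Warren's theorem in the following form [24; 2, Prop. 5.5]: if $M\ge s$, then $M$ real polynomials of degree at most $r$ in $s$ variables have at most $(8erM/s)^s$ sign patterns in $\{-,0,+\}^M$.

Let $R=\lceil m^{2/\delta}\rceil$, and divide $[-2,2)^D$ into half-open cubes of side $1/R$. Apply the theorem to the $D(4R+1)$ polynomials $\Psi_\alpha-i/R$ with $|i|\le2R$. Different cubes correspond to different sign patterns, and $s\ge D/2$ for large $m$. So $\operatorname{im}\Psi$ meets at most $(CmR)^s$ cubes. Consequently,
$$
\mathbb P\big(\operatorname{dist}_\infty(\xi,\operatorname{im}\Psi)<1/R\big)\le(CmR)^s\Big(\frac3{2R}\Big)^D\le(C'mR^{-\delta})^D\le(C'/m)^D .
$$
This bound does not depend on the conditioning and is summable in $m$. By Borel–Cantelli and (15), almost surely $\sigma(g_*,X)\gtrsim1$ for all large $m$ and all $|X|\le n$. ∎

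### C.3 Proofs of Theorems 4.3 and 4.5

*Theorem 4.3.* Interpolate $g$ from $\mathcal P_m$ at $D_m$ Fekete points and integrate the transformed interpolant. This method is non-adaptive and has error $\lesssim\tau$, by Lemma 2.1 and (P4). Together with Prop. 4.1, (1) and $\beta\to0$, this gives $N^{\rm non}\sim N_*$.

By Thm. 3.5 and (1),
$$
\limsup_{\varepsilon\to0}\frac{N^{\rm ad}}{N_*}\le\frac{1+(d+3)\delta}{(d+1)(1-\delta)^d}.
$$
Letting $J\to\infty$ gives the upper bound $1/(d+1)$.

Prop. 4.2(1) and (1) give the lower bound $2^{-d}$, which equals $1/(d+1)$ when $d=1$. Prop. 4.2(2), applied along a sequence $\delta\to0$, gives the lower bound $1/(d+1)$ for almost every density. The upper bounds use deterministic methods and the lower bounds allow randomized ones, which proves the last assertion.

*Theorem 4.5.* Take the rule $Q$ of Prop. 3.4 for $\omega=\rho$ and return $Q(f)$. This method is non-adaptive and uses only values of $f=T(g)$. By exactness and Lemma 2.1(1),
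$$
|I(g)-Q(f)|\le\Big(\int_\Omega\rho+\sum_i|w_i|\Big)\inf_{p\in\mathcal P_m}\|T(g)-p\|\lesssim\tau .
$$
The upper bound follows from (1) with $\delta\to0$. The lower bounds follow from Prop. 4.2 as above. ∎
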